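\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\rank}{\mathrm{R}}
\newcommand{\br}{\underline{\mathrm{R}}}
\newcommand{\Nm}{\mathrm{N}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bfseries Bounds on the border rank of octonion multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The border rank of a bilinear map counts the multiplications needed to compute
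it to arbitrary accuracy. For the octonions $\OO$, Jain recently placed the
exact real rank between $18$ and $25$. We prove that the complex and real
border ranks satisfy
\[
  16\le\br_\C(T_\OO)\le19,\qquad 16\le\br_\R(T_\OO)\le20 .
\]
In particular, there are eight-dimensional real division algebras arbitrarily
close to $\OO$ that can be multiplied exactly with $20$ products. Jain's lower
bound can therefore be raised by at most two by any argument that survives
small perturbations, and by at most one by polynomial equations for tensors of
bounded rank. The upper bounds come from one explicit degeneration of the
multiplication of trigonometric polynomials. The lower bound uses border
apolarity and triality. No proof needs a computer.
\end{abstract}

\section{Introduction}

The rank of a bilinear map is the smallest number of products of linear forms
from which its values can be recovered linearly. A limit of maps of rank $r$
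may have larger rank, so an arbitrarily small error can save multiplications,
as Bini, Capovani, Romani and Lotti discovered for matrices \cite{BCRL}. The
least $r$ for which a map is such a limit is its border rank \cite{BCS}. This
number also limits lower bounds: an argument that applies to every tensor near
a given one cannot prove more than the border rank.

For the structure tensor $T_\OO$ of the octonions, Jain \cite{Jain} proved
\[
  18\ \le\ \rank_\R(T_\OO)\ \le\ 25,
\]
improving the bounds $15$ of Fiduccia and Zalcstein \cite{FZ} and $30$ of
Cariow and Cariowa \cite{CC}. We know of no published study of its border
rank. Jain's theorem bounds it by $25$ over $\R$. Over $\C$ it is at most $24$,
the rank of a generic $8\times8\times8$ tensor \cite{Lickteig}. We show that
the octonions lie well below the generic value over both fields:
\[
  16\ \le\ \br_\C(T_\OO)\ \le\ 19,\qquad
  16\ \le\ \br_\R(T_\OO)\ \le\ 20 .
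\]
We do not know the exact values. These bounds leave the range for the exact
rank unchanged, but they show that a lower bound above $20$ must distinguish
$\OO$ from division algebras arbitrarily close to it
(Corollary~\ref{cor:limits}).

The lower bound applies the border apolarity theorem of Buczy\'nska and
Buczy\'nski \cite{BB} through the tests of Conner, Harper and Landsberg
\cite{CHL}. The closest earlier result is Bari's bound $16$ for another
$8\times8\times8$ tensor, the bracket of $\mathfrak{sl}_3$, obtained from the
same tests with a computer \cite{Bari}. For the octonions, triality makes the
cases few enough to treat by hand.

The upper bounds are our main result. Their ingredients are classical:
multiplication of polynomials by interpolation, and approximate algorithms
obtained by differentiating a vanishing sum of products \cite{BCRL,BCS}.
Degenerating a commutative algebra by rescaling variables is also a standard
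source of border rank bounds; see \cite{AVW,BL}. The new step is a placement of
the octonion coordinates in three polynomials whose pairwise products, after
rescaling, supply the whole multiplication table.

\subsection*{Notation and conventions}
We write $\OO=\HH\oplus\HH$ with product
$(a,b)(c,d)=(ac-\bar db,\,da+b\bar c)$ and norm form $\Nm$. We identify $T_\OO$
with the trilinear form that sends $(x,y,z)$ to the inner product of $xy$ and
$z$. The real rank of a trilinear form is the least number of products of three
real linear forms with that sum. The complex rank allows complex-valued linear
forms. The border ranks $\br_\R$ and $\br_\C$ are defined by taking limits, so
$\br_\C\le\br_\R\le\rank_\R$, and the forms of border rank at most $r$ form a
closed set. Angle brackets denote linear span, and tensor signs between vectors
are often omitted.

\section{The lower bound}

\begin{theorem}\label{thm:lower}
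$\br_\C(T_\OO)\ge16$.
\end{theorem}

We work over $\C$ in this section. By triality \cite[Chapter~3]{SV}, the tensor
$T=T_\OO$ spans the invariants of $\mathrm{Spin}_8$ in $A\otimes B\otimes C$,
where $A,B,C$ are the three eight-dimensional irreducible representations.
Label the outer nodes of the Dynkin diagram $A,B,C$ and the central node $O$,
and let $e_i,f_i$ be Chevalley generators. The module $A$ has a weight basis with
\[
 a_0\xrightarrow{f_A}a_1\xrightarrow{f_O}a_2,\qquad
 a_2\xrightarrow{f_B}a_B\xrightarrow{f_C}a_4,\qquad
 a_2\xrightarrow{f_C}a_C\xrightarrow{f_B}a_4,\qquad
 a_4\xrightarrow{f_O}a_5\xrightarrow{f_A}a_6 .
\]
The $e_i$ reverse these arrows, and all other actions of the $e_i,f_i$ on the
basis are zero. Permuting the letters gives bases of $B$ and $C$, and every
statement below remains true under such a permutation. The \emph{depth} of a
basis vector is its index, with letter indices counting as $3$. Depths add in
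tensor products. A subspace is \emph{stable} if the Borel subgroup preserves
it, that is, if it is spanned by weight vectors and preserved by the $e_i$.

The slices of $T$ span the eight-dimensional submodule $T_{AB}$ of
$A\otimes B$, and the quotient is irreducible of dimension $56$. The vector
$t_0$ below is killed by all $e_i$, and lowering it gives a basis of $T_{AB}$:
\begin{equation}\label{eq:slices}
\begin{aligned}
 t_0&=a_Bb_0-a_2b_1+a_1b_2-a_0b_A,&\quad t_B&=a_5b_1-a_4b_2+a_Bb_C-a_0b_6,\\
 t_1&=a_4b_0-a_Cb_1+a_1b_C-a_0b_4,& t_4&=a_6b_1-a_4b_A+a_Bb_4-a_1b_6,\\
 t_2&=a_5b_0-a_Cb_2+a_2b_C-a_0b_5,& t_5&=a_6b_2-a_5b_A+a_Bb_5-a_2b_6,\\
 t_A&=a_6b_0-a_Cb_A+a_2b_4-a_1b_5,& t_6&=a_6b_C-a_5b_4+a_4b_5-a_Cb_6 .
\end{aligned}
\end{equation}

For $S\subseteq A\otimes B$, let $P_A(S)$ be the kernel of the
skew-symmetrization $A\otimes S\to\Lambda^2A\otimes B$, and define $P_B(S)$
likewise. Call $S$ \emph{admissible} if it is stable, contains $T_{AB}$, has
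dimension $15$, and both $P_A(S)$ and $P_B(S)$ have dimension at least $15$.
We use the following case of border apolarity. It is the dual form, in degrees
at most three, of the existence of a Borel-fixed ideal that annihilates $T$ and
has the Hilbert function of $15$ general points.

\begin{proposition}[{\cite{BB}; see \cite[\S3]{CHL} and \cite[Theorem~2.2]{Man}}]
\label{prop:apolarity}
If $\br_\C(T)\le15$, there are admissible subspaces $S_{AB}$, $S_{AC}$, $S_{BC}$
for which
\[
  R=(S_{AB}\otimes C)\cap(S_{AC}\otimes B)\cap(S_{BC}\otimes A)
  \subseteq A\otimes B\otimes C
\]
has dimension at least $15$.
\end{proposition}

We first show that an admissible space must contain $a_2b_0$ and $a_0b_2$. This
fixes all but two of its dimensions, after which $R$ can be estimated directly.
Put $A'=\spn{a_0,a_1}$.

\begin{lemma}\label{lem:rows}
A stable subspace $S\supseteq T_{AB}$ that does not contain $a_2b_0$ lies in
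$T_{AB}+A'\otimes B$.
\end{lemma}

\begin{proof}
For $\xi\in A^*$ let $T(\xi)\colon C^*\to B$ be the contraction of $T$. The
composition identity gives a map $T'(\xi)\colon B\to C^*$, linear in $\xi$,
whose composites with $T(\xi)$ in both orders are $\Nm(\xi)I$. For nonzero
isotropic $\xi$, the map $T(\xi)$ has rank $4$. On the annihilator
$L\subset A^*$ of $A'$, which has dimension $6$, the form $\Nm$ has rank $4$.
Hence the common zeros of $T_{AB}$ in $\mathbb PL\times\mathbb PB^*$ form a
$\mathbb P^3$-bundle $F$ over an irreducible four-dimensional quadric. It is
preserved by the Borel subgroup.

By \eqref{eq:slices}, the point $p=(a_2^*,b_0^*)$ lies in $F$. In standard
coordinates the weight of $a_2b_0$ is $\frac12(1,1,3,1)$. It has positive inner
product with seven positive roots, the six $\epsilon_i+\epsilon_j$ and
$\epsilon_3-\epsilon_4$. Their root vectors move $p$ in independent directions,
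so the Borel orbit of $p$ is dense in $F$. Since $a_2b_0$ spans its weight space
and is not in $S$, every element of $S$ vanishes at $p$. By stability, every
element of $S$ vanishes on $F$.

Regard $v\in S$ as a map $A^*\to B$. Its vanishing on $F$ says that $v(\xi)$
lies in the image of $T(\xi)$ for isotropic $\xi\in L$. The quadratic map
$T'(\xi)v(\xi)$ therefore vanishes on that quadric, and equals $\Nm(\xi)\zeta$ on
$L$ for some $\zeta\in C^*$. Applying $T(\xi)$ gives $v(\xi)=T(\xi)\zeta$ on $L$.
Thus $v$ differs from a slice by an element of $A'\otimes B$.
\end{proof}

The next two proofs use Cartan's lemma: if $\sum u_k\wedge w_k=0$ and the $w_k$
are independent, then each $u_k$ lies in their span.

\begin{lemma}\label{lem:hook}
Every admissible $S\subseteq A\otimes B$ contains
$H=\spn{a_0b_0,\,a_1b_0,\,a_2b_0,\,a_0b_1,\,a_0b_2}$.
\end{lemma}

\begin{proof}
By stability and symmetry it suffices to show that $a_2b_0\in S$. Otherwise
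Lemma~\ref{lem:rows} gives $S=T_{AB}\oplus E$, where $E=S\cap(A'\otimes B)$ is
stable of dimension $7$. For $v\in A\otimes B$ write $v^{(i)}\in B$ for the
coefficient of $a_i$. An element of $P_A(S)$ is a sum
$\sum_i a_i\otimes(\tau_i+\rho_i)$, with $\tau_i\in T_{AB}$ and $\rho_i\in E$,
such that
\begin{equation}\label{eq:sym}
 (\tau_i+\rho_i)^{(j)}=(\tau_j+\rho_j)^{(i)}\qquad\text{for all }i,j .
\end{equation}

Write $\sum a_i\otimes\tau_i=\sum u_k\otimes t_k$ and work modulo $A'$, where
$\sum u_k\wedge t_k=0$. By Cartan's lemma, the coefficient of $b_5$ puts
$u_5,u_6$ in $\spn{a_B,a_4}$, and that of $b_6$ puts them in $\spn{a_2,a_C}$.
So both vanish. In the same way, the coefficients of $(b_2,b_C)$, $(b_A,b_4)$
and $(b_0,b_1)$ successively kill $(u_2,u_B)$, $(u_A,u_4)$ and $(u_0,u_1)$.
Hence $\tau_i=0$ for $i\ne0,1$.

For these $i$, equation \eqref{eq:sym} now forces
$\rho_i=a_0\tau_0^{(i)}+a_1\tau_1^{(i)}$. Let $K$ be the space of pairs
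$(\tau_0,\tau_1)$ for which all six of these vectors lie in $E$. Then $P_A(S)$
is isomorphic to the kernel of
\[
 \Phi\colon K\oplus E\oplus E\to B,\qquad
 (\tau_0,\tau_1,\rho_0,\rho_1)\mapsto
 (\tau_0+\rho_0)^{(1)}-(\tau_1+\rho_1)^{(0)} .
\]

Put $B'=\{b:a_0b\in E\}$ and $B''=\{\rho^{(1)}:\rho\in E\}$. These are stable,
and their dimensions sum to $7$. For stable $V\subseteq B$ let $n(V)$ be the
dimension of the space of slices $\tau$ with $\tau^{(i)}\in V$ for all
$i\ne0,1$. By \eqref{eq:slices}, the pairs $(t_0,t_1)$, $(t_2,t_B)$,
$(t_A,t_4)$, $(t_5,t_6)$ can contribute only if $V$ contains $b_1$, $b_C$,
$b_4$, $b_6$ respectively. This requires $\dim V\ge2,4,6,8$ respectively, so
$n(V)\le2\lfloor\frac12\dim V\rfloor$. Projecting $K$ to its second component
gives
\[
 \dim K\ \le\ n(B')+n(B'')\ \le\ 6 .
\]

The image of $\Phi$ contains $B'+B''$. If neither space has dimension at least
$6$, then both have dimension at least $2$. In that case $E$ contains
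$A'\otimes\spn{b_0,b_1}$, because each of these four monomials spans its weight
space. Then $K$ contains all pairs from $\spn{t_0,t_1}$, and the image of $\Phi$
contains $b_0,b_1,b_2,b_A,b_C,b_4$. In every case $\Phi$ has rank at least $6$,
so $\dim P_A(S)\le6+14-6=14$, a contradiction.
\end{proof}

Outside $H$, the weight spaces of depth at most $3$ are the line through
$a_1b_1$, the lines through the two \emph{arms} $a_Cb_0$ and $a_0b_C$, and
\[
 M=\spn{a_Bb_0,\,a_2b_1,\,a_1b_2,\,a_0b_A}\ni t_0 .
\]
For admissible $S$, let $m$ be $1$ if $a_1b_1\in S$ and $0$ otherwise. Let $s$ be
the number of arms in $S$, and put $d=\dim(S\cap M)-1$.

\begin{lemma}\label{lem:shape}
An admissible $S$ agrees with $T_{AB}$ in depths at least $4$. Moreover,
$m+s+d=2$ and $md=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hook}, $S/(T_{AB}+H)$ has dimension $2$. Suppose that
$S/T_{AB}$ is nonzero in some depth at least $4$. As $(A\otimes B)/T_{AB}$ is
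irreducible, raising produces a weight vector $v\in S\setminus T_{AB}$ of depth
$4$, and then another of depth $3$. It suffices to find a third vector
independent of these modulo $T_{AB}+H$. If $v$ is a multiple of $a_Bb_1$,
$a_2b_2$ or $a_1b_A$, raising twice gives $a_1b_1$. Otherwise
$v=\kappa_1a_4b_0+\kappa_2a_Cb_1+\kappa_3a_1b_C+\kappa_4a_0b_4$, and $S$ contains
$e_Cv\in M\setminus\spn{t_0}$ as well as
\[
 e_Bv=(\kappa_1+\kappa_2)a_Cb_0,\qquad
 e_Oe_Cv=(\kappa_2+\kappa_3)a_1b_1,\qquad
 e_Av=(\kappa_3+\kappa_4)a_0b_C .
\]
These three do not all vanish, since $v\notin\spn{t_1}$. This proves the first
assertion, and $m+s+d=2$ follows.

Suppose that $m=d=1$. Then $S=S_0\oplus\spn{t_k:k\ne0}$, where
$S_0=H+\spn{a_1b_1}+(S\cap M)$. Let $\sum_{k\ne0}u_k\otimes t_k$ be the component
outside $A\otimes S_0$ of an element of $P_A(S)$. The vectors $b_C,b_4,b_5,b_6$
do not occur in $S_0$. Cartan's lemma, applied to their coefficients, first gives
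$u_6=0$ and then puts the other $u_k$ in $\spn{a_0,a_1,a_2,a_B}$. On the rows
$a_0,a_1,a_2,a_B$ and the columns $b_C,b_4,b_5,b_6$, the remaining six $t_k$ are
a basis of the skew $4\times4$ matrices. A tensor symmetric in its first two
indices and skew in its last two is zero. So all $u_k$ vanish, and
$P_A(S)=P_A(S_0)$.

The plane $S\cap M$ contains $t_0$, so it cannot contain both $a_Bb_0$ and
$a_0b_A$. After exchanging $A$ and $B$ if necessary, $a_Bb_0\notin S$. Filter
$S_0$ by allowing the columns $b_0,b_1,b_2,b_A$ one after another. The spaces of
leading coefficients in $A$ have dimensions $(3,3,1,1)$ or $(3,2,2,1)$. The
leading coefficient of an element of $P_A(S_0)$ lies in the symmetric square of
the corresponding space. Hence $\dim P_A(S)$ is at most $6+6+1+1$ or $6+3+3+1$,
contradicting admissibility.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that $\dim R\le14$ for any three admissible spaces, so that
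Proposition~\ref{prop:apolarity} applies. Let $D$ be the span of the monomials
$a_ib_jc_k$ in which each pair of factors has depth at most $3$. Such monomials
have depth at most $4$. We claim that
\[
 R\subseteq D\oplus\spn T .
\]

If not, choose a weight vector $v\in R$ outside this space, of least depth. Each
$e_iv$ lies in $D\oplus\spn T$ and has no invariant component, so it lies in $D$.
The nontrivial summands of $A\otimes B\otimes C$ have dimensions $350$, $35$
(three times) and $28$ (twice), with highest weight vectors of depths $0$, $3$
and $4$. If $v$ had depth at least $6$, all $e_iv$ would vanish, and $v$ would be
a multiple of $T$. Thus $v$ has depth $4$ or $5$.

By symmetry, some monomial of $v$ has depth at least $4$ in $A\otimes B$. By
Lemma~\ref{lem:shape}, the expansion of $v$ in the $c_k$ then contains a nonzero
multiple of $t_1c_1$, $t_1c_0$ or $t_2c_0$. In the first case, the coefficient of
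$b_0$ involves $a_4c_1$, which has depth $5$ and occurs in no slice in
$A\otimes C$. This contradicts Lemma~\ref{lem:shape}. For the other cases take
$i=4$ or $i=5$. By the same lemma and \eqref{eq:slices}, any two of the
coefficients of
\[
 a_ib_0c_0,\qquad a_0b_ic_0,\qquad a_0b_0c_i
\]
in $v$ sum to zero. All three therefore vanish, which excludes $t_1c_0$ and
$t_2c_0$ and proves the claim.

It remains to bound $R\cap D$, one weight at a time. Sums over $m,s,d$ run over
the three pairs of factors.
\begin{enumerate}
\item The depth patterns $(0,0,0)$, $(1,0,0)$, $(2,0,0)$ and their permutations
contribute $7$.
\item The monomial $a_1b_1c_0$ lies in $R$ only if $m_{AB}=1$, and $a_1b_1c_1$
only if $\sum m=3$. So the patterns $(1,1,0)$ and $(1,1,1)$ contribute at most
$\sum m+\chi$, where $\chi=1$ if $\sum m=3$ and $\chi=0$ otherwise.
\item The patterns $(3,0,0)$ and $(2,1,0)$ make up $Mc_0$ and its two analogues.
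We have $\dim(R\cap Mc_0)\le d_{AB}+1$. Equality requires $t_0c_0\in R$, and hence
the arms $a_Bc_0\in S_{AC}$ and $b_Ac_0\in S_{BC}$. The three spaces use disjoint
pairs of arms, so together they contribute at most $\sum d+\frac12\sum s$.
\item The pattern $(2,1,1)$ contributes nothing. Indeed, suppose that
$\kappa_1a_2b_1c_1+\kappa_2a_1b_2c_1+\kappa_3a_1b_1c_2\in R$ with, say,
$\kappa_3\ne0$. Then $m_{AB}=1$, so $d_{AB}=0$ and $\kappa_1=\kappa_2=0$. Now
$S_{AC}$ contains $a_1c_2$, and hence $a_1c_1$, contrary to $m_{AC}d_{AC}=0$.
\end{enumerate}
Adding $1$ for $T$ and using $\sum(m+s+d)=6$, we obtain
\[
 \dim R\ \le\ 14+\chi-\tfrac12\textstyle\sum s .
\]
If $\chi=1$, Lemma~\ref{lem:shape} gives $\sum s=3$. So $\dim R\le14$ in all cases.
\end{proof}

\section{The upper bound}

Say that a Laurent polynomial in $w$ has \emph{width} $\alpha$ if its exponents
lie in $\{-\alpha,-\alpha+2,\dots,\alpha\}$. Let $f,g,h$ have widths
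$\alpha,\beta,\gamma$, with coefficients that are complex-valued linear forms in
$x,y,z$ respectively. Write $(fg)_m$ for the coefficient of $w^m$ in $fg$. Let
$W(f,g,h)$ be the complex span of the trilinear forms
\[
 (fg)_m\,\ell(z),\qquad (fh)_m\,\ell(y),\qquad (gh)_m\,\ell(x),
\]
where $m$ and the linear form $\ell$ are arbitrary. One set of interpolation
points serves all three kinds of form.

\begin{proposition}\label{prop:interp}
Every element of $W(f,g,h)$ has complex border rank at most
$r=\alpha+\beta+\gamma+2$. If $f,g,h$ are real-valued for $|w|=1$, then the real
part of every element has real border rank at most $r$.
\end{proposition}

\begin{proof}
For $0\le\nu<r$ let $f^\nu,g^\nu,h^\nu$ be the values at $w_\nu=e^{i\pi\nu/r}$.
Each exponent $m$ of $fgh$ has $(m+r)/2\in\{1,\dots,r-1\}$, so
$\sum_\nu(-1)^\nu w_\nu^m=0$. Therefore
\[
 \sum_\nu(-1)^\nu f^\nu g^\nu h^\nu=0 .
\]
The product $w^{\alpha+\beta}fg$ is a polynomial of degree less than $r$ in
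$w^2$, and the $w_\nu^2$ are distinct. So each $(fg)_m$ is a linear combination
of the $f^\nu g^\nu$, and likewise for the other two products. Any element of
$W(f,g,h)$ can thus be written, with suitable linear forms $\dot f^\nu$,
$\dot g^\nu$, $\dot h^\nu$, as
\begin{multline*}
 \sum_\nu(-1)^\nu\big(\dot f^\nu g^\nu h^\nu+f^\nu\dot g^\nu h^\nu
   +f^\nu g^\nu\dot h^\nu\big)\\
 =\lim_{\varepsilon\to0}\frac1\varepsilon\sum_\nu(-1)^\nu
 (f^\nu+\varepsilon\dot f^\nu)(g^\nu+\varepsilon\dot g^\nu)
 (h^\nu+\varepsilon\dot h^\nu).
\end{multline*}
This is a limit of forms of rank at most $r$. If $f^\nu,g^\nu,h^\nu$ are real,
replacing the dotted forms by their real parts gives the second assertion.
\end{proof}

\begin{theorem}\label{thm:upper}
$\br_\R(T_\OO)\le20$ and $\br_\C(T_\OO)\le19$.
\end{theorem}

Informally, the coordinates of $y$ and $z$ fill two polynomials of width $7$,
and half of the coordinates of $x$ go into a third. We scale the coefficients of
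the first two by powers of a small number $\delta$. The exponents are increasing
and strictly concave, which makes the wanted terms dominate.

\begin{proof}
Write $\HH=\C\oplus\C j$ and take complex coordinates
\[
 x=(\lambda+pj,\ q+\bar\mu j),\qquad
 y=(y_1+y_3j,\ y_5+\bar y_7j),\qquad
 z=(z_1+z_3j,\ z_5+\bar z_7j).
\]
In the coordinates used for $y$, the Cayley--Dickson formula reads
\[
 xy=\lambda\begin{pmatrix}y_1\\y_3\\y_5\\y_7\end{pmatrix}+
 \begin{pmatrix}0&-p&-q&-\mu\\ p&0&-\bar\mu&\bar q\\
 q&\bar\mu&0&-\bar p\\ \mu&-\bar q&\bar p&0\end{pmatrix}
 \begin{pmatrix}\bar y_1\\\bar y_3\\\bar y_5\\\bar y_7\end{pmatrix}.
\]
With $[kl]=y_kz_l-y_lz_k$, it follows that $T_\OO=\frac12(G+\bar G)$, where
\begin{equation}\label{eq:G}
 G=\lambda\sum_k y_k\bar z_k+\bar p\,[13]+p\,[57]+\bar q\,[15]-q\,[37]
   +\bar\mu\,[17]+\mu\,[35].
\end{equation}

Let $\delta>0$. We treat both bounds together, setting
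\[
 (n,\eta)=(2,1)\quad\text{for the real bound},\qquad
 (n,\eta)=(1,\delta^{1/2})\quad\text{for the complex bound}.
\]
Put $(u_1,u_3,u_5,u_7)=(0,3,5,6)$ and $(s_1,s_3,s_5,s_7)=(1,-1,-1,1)$. For
$k=1,3,5,7$ define
\[
 Y_k=\delta^{u_k}y_k,\qquad Y_{-k}=\eta\delta^{u_k}\bar y_k,\qquad
 Z_k=\eta\delta^{u_k}s_kz_k,\qquad Z_{-k}=\delta^{u_k}s_k\bar z_k,
\]
and let $Y_k=Z_k=0$ for all other indices. Take
\[
 f=\lambda w^{n+2}+\mu w^n+\bar\mu w^{-n}+\bar\lambda w^{-n-2},\qquad
 g=\sum_kY_kw^k,\qquad h=\sum_kZ_kw^k .
\]
The widths are $n+2$, $7$ and $7$, so Proposition~\ref{prop:interp} applies with
$r=18+n$. For $n=2$ all three polynomials are real on the unit circle.

Let $W_0$ be the vector space of limits, as $\delta\to0$, of convergent families
of elements of $W(f,g,h)$. Bounded border rank is a closed condition and
$T_\OO=\re T_\OO$, so it suffices to show that $W_0$ contains every term of
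\eqref{eq:G} and its conjugate.

\emph{The terms in $p$ and $q$.} Expanding $gh$ gives
\begin{align*}
 (gh)_{12}&=\eta\delta^{11}[57],&
 (gh)_{10}&=\eta\delta^{9}[37]+O(\delta^{10}),\\
 (gh)_{6}&=-\eta\delta^{5}[15]+O(\delta^{6}),&
 (gh)_{4}&=-\eta\delta^{3}[13]+O(\delta^{5}),\\
 (gh)_{8}&=\eta\delta^{6}(y_1z_7+y_7z_1)+O(\delta^{8}).
\end{align*}
As $\delta/\eta\to0$, the space $W_0$ contains the product of any linear form in
$x$ with any of $[57]$, $[37]$, $[15]$, $[13]$ and $y_1z_7+y_7z_1$.

\emph{The terms in $\lambda$.} For odd $k$ put
\begin{align*}
 P_k&=(fg)_{k+n+2}=\lambda Y_k+\mu Y_{k+2}+\bar\mu Y_{k+2n+2}
      +\bar\lambda Y_{k+2n+4},\\
 Q_k&=(fh)_{k+n+2}=\lambda Z_k+\mu Z_{k+2}+\bar\mu Z_{k+2n+2}
      +\bar\lambda Z_{k+2n+4}.
\end{align*}
For $k=1,3,5,7$ the first term dominates in each, because $u_k$ increases with
$k$. Hence $W_0$ contains $\lambda y_k\bar z_k$ and $\lambda\bar y_kz_k$.

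\emph{The term $\bar\mu\,[17]$.} We have
\begin{equation}\label{eq:middle}
 P_{-2n-1}=\lambda Y_{-2n-1}+\mu Y_{1-2n}+\bar\mu Y_1+\bar\lambda Y_3
 \ \longrightarrow\ \bar\mu y_1,
\end{equation}
since $Y_{1-2n}$ is $\delta^3\bar y_3$ for $n=2$ and $\delta^{1/2}\bar y_1$ for
$n=1$. Thus $W_0$ contains $\bar\mu y_1z_7$, and therefore also
\[
 \bar\mu\,[17]=2\bar\mu y_1z_7-\bar\mu(y_1z_7+y_7z_1).
\]

\emph{The term $\mu\,[35]$.} Here the unwanted leading terms cancel in pairs.
Since $Q_5=\lambda Z_5+\mu Z_7$ and $Q_7=\lambda Z_7$,
\begin{align*}
 &P_1Z_5-Y_1Q_5+P_{-1}Z_7-Y_{-1}Q_7\\
 &\qquad=\mu Y_3Z_5+(\bar\mu Y_{2n+3}+\bar\lambda Y_{2n+5})Z_5
   +(\bar\mu Y_{2n+1}+\bar\lambda Y_{2n+3})Z_7\\
 &\qquad=-\eta\delta^8\big(\mu y_3z_5+O(\delta)\big).
\end{align*}
The left side lies in $W(f,g,h)$, so $\mu y_3z_5\in W_0$. Exchanging $Y$ with $Z$
and $P$ with $Q$ gives $\mu y_5z_3\in W_0$ in the same way. Hence
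$\mu\,[35]\in W_0$, and we have shown that $G\in W_0$.

\emph{The conjugate terms.} The coordinates and their conjugates are linearly
independent over $\C$. Consider the complex-linear substitution that exchanges
each of $\lambda,\mu,p,q$ with its conjugate, $y_k$ with $s_k\bar z_k$, and
$\bar y_k$ with $s_kz_k$. It sends $f(w),g(w),h(w)$ to
$f(w^{-1}),h(w^{-1}),g(w^{-1})$, so it preserves $W(f,g,h)$ and $W_0$. It sends
each bracket term of \eqref{eq:G} to its conjugate, up to sign. It also sends
$\lambda\bar y_kz_k\in W_0$ to $\bar\lambda\bar y_kz_k$, the conjugate of
$\lambda y_k\bar z_k$. Hence $\bar G\in W_0$.
\end{proof}

The two fields part ways at \eqref{eq:middle}. With $n=1$, that coefficient
contains both $\mu Y_{-1}$ and $\bar\mu Y_1$. If $g$ is real on the unit circle,
these are complex conjugates and neither can dominate. Over $\C$ the factor
$\eta$ separates them. Over $\R$ we leave an unused exponent in the middle of
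$f$, at the cost of one more interpolation point.

\begin{corollary}\label{cor:limits}
Every neighbourhood of $T_\OO$ contains the structure tensor of an
eight-dimensional real division algebra of real rank at most $20$. Every
polynomial that vanishes on all real $8\times8\times8$ tensors of rank at most
$19$ vanishes at $T_\OO$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper}, there are bilinear products $x*y$ of real rank at
most $20$ arbitrarily close to $xy$. For a close enough one, $|x*y-xy|<1$ for
all unit vectors $x,y$. Since $|xy|=1$, such a product has no zero divisors.

A polynomial as in the second assertion vanishes identically when we substitute
a sum of $19$ rank-one tensors with real entries. It therefore also vanishes
when the entries are complex, and by continuity on every tensor of complex
border rank at most $19$.
\end{proof}

\begin{remark}
Border rank is unchanged by invertible linear substitutions in the three
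factors. The real Okubo and para-octonion tensors arise from $T_\OO$ in this way
\cite[Remark~5]{Jain}, so Theorems~\ref{thm:lower} and~\ref{thm:upper} hold for
them too.
\end{remark}

\end{document}
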